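# Diffusion over Inconsistent Causal Abstraction Networks: Limits and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction network (CAN) lets agents who model one system at different resolutions exchange probability distributions through linear maps. D'Acunto, Di Lorenzo and Barbarossa proved that this diffusion converges when the network is consistent, that is, when its embeddings are isometric and the network is flat. We remove both hypotheses. For arbitrary linear maps, we determine all fixed points and show that the diffusion converges from every initial condition if and only if one Lyapunov exponent is negative. This criterion always holds for isometric embeddings. The limit is an explicit global section, obtained by averaging over a compact holonomy group.

We then determine the speed of convergence. We prove that constructive abstractions always have finite holonomy. This yields the worst-case $p$-Wasserstein error up to constant factors at all times, and hence the exact exponential rate. For fixed weights, the relaxation time due to holonomy is at most $\exp((2+o(1))\sqrt{h\log h})$, where $h$ is the coarsest dimension, and four agents suffice to attain this bound. For dense maps with infinite holonomy, an orbit condition separates stretched-exponential convergence from convergence that is at best polynomial.

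## 1 Introduction

Agents that observe the same environment often describe it through different causal variables. The CAN framework of D'Acunto, Di Lorenzo and Barbarossa (2025) places such agents on a graph. Each holds a probability distribution representing its *causal knowledge* (CK), and repeatedly mixes it with the distributions received from its neighbors. The central question is whether this process produces a *global section*, a state that respects every abstraction relation.

The known answer requires *consistency*. Embedding and then abstracting along an edge must lose nothing, and transport around cycles must satisfy a flatness condition. When maps are chosen or learned edge by edge, nothing enforces the second requirement. A single sign change on a cycle can violate it.

We show that agreement does not need consistency. Every CAN has a *core* on which transport is isometric, and the cycles act on this core through a compact group. The diffusion symmetrizes the CK on the core. It converges exactly when the remaining directions die out.

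**Roadmap.** Sec. 2 discusses earlier work, Sec. 3 summarizes the results, and Sec. 4 defines the model. Sec. 5 treats fixed points and convergence, and Sec. 6 treats rates. Secs. 7 and 8 cover limitations and open questions. All proofs are in App. A.

## 2 Related Works

D'Acunto et al. (2025) state their convergence theorem for consistent CANs carrying Gaussian mixtures, and analyze means and covariances. The strongest result we know is in the revised version of that article (D'Acunto et al., rev.). It adds flatness to the definition of consistency and proves 2-Wasserstein convergence to an explicit limit, for initial distributions with finite second moments. Inconsistent networks are examined there experimentally. To our knowledge, neither a convergence criterion for such networks nor a sharp rate was available.

For sheaves of vector spaces, the kernel of the Laplacian is the space of global sections (Hansen and Ghrist, 2019), and holonomy restricts this kernel (Bodnar et al., 2022). Distributions behave differently, because a group can preserve a distribution without fixing any point of its support.

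The closest probabilistic work is Bougerol (1987), on stationary measures, tightness and stability in probability for i.i.d. matrix products. Thms. 3 and 4(i) are counterparts of that theory for Markov-dependent products of rectangular matrices closed under transposition. We prove them directly, using a martingale technique of Furstenberg (1963) and Guivarc'h and Raugi (1985). Convergence to Haar measure goes back to Kawada and Itô (1940). The second-moment operator in Thm. 7 is standard for Markov jump linear systems (Costa et al., 2005).

For the rates, we use the passage from diameter to spectral gap of Diaconis and Saloff-Coste (1993), the diameter bound of Babai and Seress (1992), and the gap estimate of Varjú (2013). Borda (2021) deduced stretched-exponential Wasserstein bounds from the latter for i.i.d. walks on semisimple groups.

## 3 Contributions

On the *qualitative* side, Thm. 4 replaces the consistency hypothesis with necessary and sufficient conditions, both for weak and for Wasserstein convergence, and identifies the limit. It covers arbitrary linear maps, and its weak form needs no moment assumption. It rests on a classification of all fixed points (Thm. 3).

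On the *quantitative* side, the partition structure of causal abstractions forces finite holonomy (Thm. 6), which gives the exact rate (Thm. 7). In particular, every constructive CAN with isometric embeddings converges exponentially fast, flat or not. We relate the rate to the sheaf Laplacian on trees (Cor. 8), find the largest slowdown that holonomy can cause (Thm. 9), and prove a dichotomy for non-constructive maps (Thm. 10).

## 4 Background

**Causal abstraction networks.** Let $\mathcal G$ be a connected simple graph on $[N]$, with $N\ge2$. Node $i$ has $d_i\ge1$ causal variables. Put $h=\min_i d_i$ and $d=\max_i d_i$. Each edge $e_{ij}$ has a fine endpoint $i$, a coarse endpoint $j$, an embedding $V_{ij}\in\mathbb R^{d_i\times d_j}$, and an abstraction $V_{ij}^\top$.

The CAN is *constructive* if every row of every $V_{ij}$ has at most one nonzero entry. All constructive linear causal abstractions have this form. The CAN satisfies the *semantic embedding principle* (SEP) if $V_{ij}^\top V_{ij}=I$ on every edge. We assume neither property unless stated. The sheaf Laplacian $\mathbb L$ is the symmetric matrix of the form $\sum_{e_{ij}}\|x_i-V_{ij}x_j\|^2$.

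**Cochains and global sections.** A *cochain* $\chi$ assigns to each node a probability distribution $\chi_i$ on $\mathbb R^{d_i}$. Write $\sharp$ for pushforward. A cochain is a *global section* if $\chi_i=V_{ij}\sharp\chi_j$ on every edge. It is *smooth* if $\chi_j=V_{ij}^\top\sharp\chi_i$ on every edge. Under SEP, global sections are smooth. We write $W_p$ for the Wasserstein distance, always with $1\le p<\infty$.

**Diffusion of CK.** For $e=e_{ij}$, put $F_{i,e}=I$, $F_{j,e}=V_{ij}$, and $\chi_e=\alpha_e\chi_i+(1-\alpha_e)V_{ij}\sharp\chi_j$. The diffusion of D'Acunto et al. (2025) is

$$\chi_k(t+1)=\lambda_k\chi_k(t)+(1-\lambda_k)\sum_{e\ni k}\beta_{k,e}\,F_{k,e}^\top\sharp\chi_e(t),\qquad \sum_{e\ni k}\beta_{k,e}=1. \tag{1}$$

Throughout, $0<\alpha_e<1$, $\beta_{k,e}>0$ and $0\le\lambda_k<1$. These inequalities say exactly that each edge carries CK in both directions.

**Moves and walks.** Expanding (1) and dropping terms of weight zero gives

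$$\chi_i(t+1)=\sum_{a:\,i\to j}w_a\,R_a\sharp\chi_j(t). \tag{2}$$

We call the terms $a$ *moves*. There is one move from $i$ to each neighbor $j$. Its matrix $R_{ij}$ is $V_{ij}$ if $i$ is fine and $V_{ji}^\top$ otherwise. Each node also has at least one loop, and loop matrices have the form $I$ or $V^\top V$. Thus every move has a reverse with the transposed matrix.

Let $w_{ij}$ be the total weight of the moves from $i$ to $j$. The stochastic matrix $P=(w_{ij})$ is irreducible with positive diagonal. Let $\pi$ be its stationary distribution.

A *walk* $\gamma=a_1\cdots a_t$ is a sequence of consecutive moves, and its transport is $T_\gamma=R_{a_1}\cdots R_{a_t}$. Choosing moves with probabilities $w_a$ gives a random walk $(i_t)$ with transport $T_t$. We write $\mathbb P_i$ and $\mathbb E_i$ when $i_0=i$. Let $X_j\sim\chi_j(0)$ be independent of each other and of the walk. By induction on (2), $\chi_i(t)$ is the law of $T_tX_{i_t}$ under $\mathbb P_i$.

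## 5 Diffusion without Consistency

The argument has three steps:

- Sec. 5.1 constructs the core and its holonomy group;
- Sec. 5.2 shows that all fixed points live on the core;
- Sec. 5.3 gives the convergence criterion and the limit.

### 5.1 Core and holonomy

**Definition 1 (Core).** The core at node $i$ is
$$H_i=\{x\in\mathbb R^{d_i}:\|T_\gamma^\top x\|=\|x\|\text{ for every walk }\gamma\text{ starting at }i\}.$$

**Lemma 2.** *The $H_i$ are subspaces of a common dimension $m\le h$. For each move $a:i\to j$, the matrix $R_a$ maps $H_j$ isometrically onto $H_i$, and maps $H_j^\perp$ into $H_i^\perp$. Loops act as the identity on the core.*

*Proof.* Given in App. A.

Let $Q_i$ be the orthogonal projector onto $H_i^\perp$, so that $Q_iR_a=R_aQ_j$. Transport an orthonormal basis of $H_1$ along a spanning tree to obtain orthonormal bases $U_i\in\mathbb R^{d_i\times m}$ of all the $H_i$. For each move $a:i\to j$,

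$$R_aU_j=U_ig_{ij},\qquad U_i^\top R_a=g_{ij}U_j^\top, \tag{3}$$

where $g_{ij}=g_{ji}^{-1}\in O(m)$. On loops and tree edges, $g_{ij}=I$. Let $\Gamma$ be the group generated by the $g_{ij}$. Its closure $K$ is the *holonomy group*, and $dg$ denotes the Haar probability on $K$. If $m=0$, then $K$ is trivial.

### 5.2 Fixed points and global sections

**Theorem 3.** *For any CAN and any cochain $\chi$, the following are equivalent:*

*(a) $\chi$ is a fixed point of (1);*

*(b) $\chi$ is a smooth global section;*

*(c) there is a $K$-invariant distribution $\nu$ on $\mathbb R^m$ with $\chi_i=U_i\sharp\nu$ for all $i$.*

*Proof.* Given in App. A.

Under SEP, applying the theorem to Dirac masses gives

$$\ker\mathbb L=\{(U_iz)_i: gz=z\text{ for all }g\in K\}. \tag{4}$$

The Laplacian kernel therefore sees only the part of the core that $K$ fixes.

**Example 1.** Let nodes $1,2$ have $2h$ variables and nodes $3,4$ have $h$ variables. For $\sigma\in O(h)$, consider the 4-cycle
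$$V_{13}=V_{14}=V_{23}=J,\qquad V_{24}=J\sigma,\qquad J=\tfrac1{\sqrt2}\begin{pmatrix}I_h\\ I_h\end{pmatrix}.$$
It satisfies SEP, and it is constructive when $\sigma$ is a signed permutation. We can take $U_1=U_2=J$ and $U_3=U_4=I_h$, so $K=\overline{\langle\sigma\rangle}$. For $\sigma=-I$, the kernel of $\mathbb L$ is zero, yet every symmetric distribution on $\mathbb R^h$ gives a global section.

### 5.3 Convergence to global sections

The candidate limit projects the initial CK onto the core, averages it with weights $\pi$, and symmetrizes it:

$$\chi_i^\star=U_i\sharp\nu,\qquad \nu=\int_K g\sharp\Big(\sum_j\pi_j\,U_j^\top\sharp\chi_j(0)\Big)\,dg. \tag{5}$$

Transport off the core is measured by the operator norm $Z_t=\|Q_{i_0}T_t\|$. Define

$$\Lambda=\inf_{t\ge1}\tfrac1t\,\mathbb E_\pi\log Z_t,\qquad \zeta_p(t)=\max_i\mathbb E_iZ_t^p,\qquad \rho_p=\inf_{t\ge1}\zeta_p(t)^{1/t}.$$

By Lemma 2, $Z$ is submultiplicative under concatenation of walks. Hence $\zeta_p(t+s)\le\zeta_p(t)\zeta_p(s)$, and both infima are limits. The Lyapunov exponent $\Lambda$ may equal $-\infty$. The worst-case error is

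$$\mathrm{err}_p(t)=\sup\Big\{\max_iW_p(\chi_i(t),\chi_i^\star):\ \max_j\mathbb E\|X_j\|^p\le1\Big\}.$$

**Theorem 4.** *Consider any CAN.*

*(i) If $\Lambda<0$, then $\chi(t)$ converges weakly to the global section (5) from every initial cochain. If $\Lambda\ge0$, the diffusion started from standard Gaussians does not converge weakly to any cochain.*

*(ii) If $\rho_p<1$, then $\mathrm{err}_p(t)\to0$, so $\chi(t)\to\chi^\star$ in $W_p$ whenever the initial $p$-th moments are finite. If $\rho_p\ge1$, the diffusion started from standard Gaussians does not converge in $W_p$.*

*(iii) If $\|V_{ij}\|\le1$ on every edge, in particular under SEP, then $\Lambda<0$ and $\rho_p<1$ for every $p$.*

*Proof.* Given in App. A.

**Remark 5.** Under SEP and $K=\{I\}$, Eq. (4) identifies the core with $\ker\mathbb L$, and (5) becomes the projected average found by D'Acunto et al. (rev.). That description fails whenever $K\ne\{I\}$. Indeed, the standard Gaussian on the core is then a fixed point that is not supported on the blocks of $\ker\mathbb L$.

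**Example 2.** Convergence is possible with expanding maps. Join a scalar node $3$ to nodes $1,2$ by $V_{k3}=s_kv$, where $v\in\mathbb R^2$ is a unit vector, $s_k>0$, and $(s_1,s_2)\ne(1,1)$. Take $\alpha_e=\frac12$, $\lambda_k=0$ and uniform $\beta$. Then $m=0$, $\pi=(\frac14,\frac14,\frac12)$, and $Z_t$ is the product of the norms of the moves. Edge $e_{k3}$ contributes moves of norms $s_k,s_k,s_k^2$, each with stationary frequency $\frac18$. So $\Lambda=\frac12\log(s_1s_2)$, and weak convergence from every cochain holds exactly when $s_1s_2<1$.

## 6 Rates of Convergence

### 6.1 Constructive abstractions

**Theorem 6.** *The holonomy group of a constructive CAN is isomorphic to a group of signed permutations of at most $h$ letters. In particular, $|K|\le2^hh!$.*

*Proof.* Given in App. A.

For finite $K$, the *lifted walk* on $[N]\times K$ moves from $(i,g)$ to $(j,gg_{ij})$ with probability $w_{ij}$. It is irreducible, since the fundamental cycles of the spanning tree realize the generators of $K$. It is aperiodic, and its stationary law is $\pi\otimes dg$.

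Let $\tau(t)$ be its total variation distance from stationarity at time $t$, maximized over starting states. Let $\theta<1$ be the largest modulus of an eigenvalue other than $1$, so that $\tau(t)^{1/t}\to\theta$. If $m=0$, set $\tau=\theta=0$ instead.

**Theorem 7.** *Let $K$ be finite, as it is for every constructive CAN. There are $c,C>0$ such that, for all $t$,*
$$c\,\big(\tau(t)+\zeta_p(t)\big)\le\mathrm{err}_p(t)^p\le C\,\big(\tau(t)+\zeta_p(t)\big).$$
*Consequently,*
$$\lim_{t\to\infty}\mathrm{err}_p(t)^{1/t}=\max\{\theta,\rho_p\}^{1/p}.$$
*Moreover, $\rho_2$ is the spectral radius of the linear map*
$$\Phi(\Sigma)_i=\sum_{a:\,i\to j}w_aR_a\Sigma_jR_a^\top$$
*on families of symmetric matrices with $\Sigma_i=Q_i\Sigma_iQ_i$.*

*Proof.* Given in App. A.

The exact $W_2$ rate is thus determined by the spectra of two finite matrices. Under SEP it is less than one, by Thm. 4(iii).

### 6.2 Role of topology and dimension

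On trees, the sheaf Laplacian determines the exponent of convergence within a factor of two. Let $\mathbb D=\mathrm{diag}(\deg(i)I_{d_i})$, and let $\mathrm{gap}(\mathbb L)$ be the least positive eigenvalue of $\mathbb D^{-1}\mathbb L$.

**Corollary 8.** *Let $\mathcal G$ be a tree and assume SEP. Take $\alpha_e=\frac12$, $\beta_{i,e}=1/\deg(i)$ and $\lambda_i=\lambda$. With $r=1-\frac{1-\lambda}2\mathrm{gap}(\mathbb L)$,*
$$r\le\lim_{t\to\infty}\mathrm{err}_2(t)^{1/t}\le\sqrt r.$$

*Proof.* Given in App. A.

With cycles, the distributions can converge far more slowly than their low moments.

**Theorem 9.** *Every constructive CAN satisfies*
$$\frac1{1-\theta}\le C_P\exp\big((2+o(1))\sqrt{h\log h}\big),$$
*where $C_P$ depends only on $P$, and $o(1)$ depends only on $h$ and vanishes as $h\to\infty$. The exponent is attained by four-node constructive CANs with SEP and fixed $P$. In these CANs, means and covariances have relaxation time $O(h^4)$.*

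*Proof.* Given in App. A.

### 6.3 Dense maps

Without constructivity, $K$ can be infinite. Let $K^0$ be its identity component and $S=[K^0,K^0]$ the commutator subgroup of $K^0$.

**Theorem 10.** *Let $K$ be infinite and $\rho_p<1$.*

*(i) If $Sx=K^0x$ for every $x\in\mathbb R^m$, then $\mathrm{err}_p(t)\le C\exp(-ct^{1/3})$ for some $c,C>0$.*

*(ii) Otherwise, $\mathrm{err}_p(t)\ge ct^{-b}$ for some $b,c>0$ and all $t\ge1$.*

*Proof.* Given in App. A.

Example 1 with an irrational planar rotation falls under (ii). So SEP alone does not guarantee exponential convergence.

## 7 Discussion

Inconsistency changes what the agents agree on. Only the $K$-invariant features of their CK on the core survive. This effect is discontinuous in the maps. In Example 1 with $h=2$, an arbitrarily small irrational rotation makes $\nu$ fully rotation invariant, although over any fixed horizon the dynamics stays close to the flat one.

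The analysis has limits. The weights are constant in time and positive in both directions. For expanding maps, we give no algorithm for deciding the sign of $\Lambda$, whereas the $W_2$ criterion is an eigenvalue problem. The exponents in Thm. 10 are not claimed to be optimal.

## 8 Conclusions and future works

We characterized the fixed points, convergence and limit of CK diffusion for arbitrary linear maps, and found the exact rate for all constructive CANs. Natural next steps are sharp rates under infinite holonomy, time-varying weights, and nonlinear abstractions.

## Appendix A. Proofs

**Lemma 2 (restated).** *The cores are subspaces, identified isometrically by the moves and fixed pointwise by loops. Moves preserve their orthogonal complements.*

*Proof.* A walk followed by its reverse has transport $T_\gamma T_\gamma^\top$. For $x\in H_i$, the vector $T_\gamma T_\gamma^\top x$ therefore has norm $\|x\|$ and inner product $\|x\|^2$ with $x$, so it equals $x$. Conversely, this equality implies $\|T_\gamma^\top x\|=\|x\|$. Hence $H_i=\bigcap_\gamma\ker(T_\gamma T_\gamma^\top-I)$ is a subspace.

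Let $a:i\to j$, let $x\in H_i$, and let $\gamma$ start at $j$. Then $\|T_\gamma^\top R_a^\top x\|=\|x\|=\|R_a^\top x\|$, so $R_a^\top$ embeds $H_i$ isometrically in $H_j$. The reverse move shows that $R_a$ embeds $H_j$ isometrically in $H_i$. Thus the dimensions agree. Taking adjoints gives $R_aH_j^\perp\subseteq H_i^\perp$. A loop matrix $R$ is positive semidefinite with $R^2x=x$ on the core, so $Rx=x$ there. ∎

The next two lemmas handle the core. They are needed only when $m\ge1$. Put
$$G_t=g_{i_0i_1}\cdots g_{i_{t-1}i_t},\qquad \xi_j=U_j^\top X_j,\qquad \mu_i(t)=U_i^\top\sharp\chi_i(t).$$
By (3), $\mu_i(t)$ is the law of $G_t\xi_{i_t}$ under $\mathbb P_i$. For a function $f$ on a space on which $K$ acts, define
$$f^K=\int_Kf\circ g\,dg,\qquad D_t^{ij}f(x)=\mathbb E_i\big[f(G_tx)\mathbf 1_{i_t=j}\big]-\pi_jf^K(x).$$

Let $\mathcal F$ be a finite-dimensional $K$-invariant space of continuous functions, either on the unit sphere of $\mathbb R^m$ or on $K$ with the left action. Give it the $L^2$ norm of the uniform probability. Call $\kappa\ge1$ *admissible* for $\mathcal F$ if

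$$\|f-f^K\|\le\kappa\,\partial f\quad\text{for all }f\in\mathcal F,\qquad\text{where }\partial f=\max_{j\sim k}\|f\circ g_{jk}-f\|. \tag{6}$$

An admissible $\kappa$ always exists. Both sides are seminorms, and they have the same kernel because $\Gamma$ is dense in $K$. By the triangle inequality,

$$\|f\circ g-f\|\le n\,\partial f\quad\text{if $g$ is a product of $n$ of the }g_{jk}. \tag{7}$$

**Lemma 11.** *There are $c_0,C_0>0$, depending only on $P$, such that $\|D_t^{ij}f\|\le C_0e^{-c_0t/\kappa^2}\|f\|$ for all $f\in\mathcal F$ and all admissible $\kappa$.*

*Proof.* Give $\mathcal F^N$ the norm $\|F\|^2=\sum_j\pi_j\|F_j\|^2$. The matrix $\hat w_{jk}=\pi_kw_{kj}/\pi_j$ is stochastic with stationary law $\pi$. Define
$$(\mathcal MF)_j=\sum_k\hat w_{jk}\,F_k\circ g_{kj},\qquad(\Pi F)_j=\sum_k\pi_kF_k^K.$$
Then $\Pi$ is the orthogonal projector onto the families that are $K$-invariant and constant in $j$, and $\mathcal M\Pi=\Pi\mathcal M=\Pi$.

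Put $\delta=\max_{j\sim k}\|F_j-F_k\circ g_{kj}\|$. For convex weights $q_k$,
$$\Big\|\sum_kq_kv_k\Big\|^2=\sum_kq_k\|v_k\|^2-\sum_{k<l}q_kq_l\|v_k-v_l\|^2.$$
Apply this to each $(\mathcal MF)_j$, and keep only the negative term that pairs a maximizing edge with the loop at $j$. This gives
$$\|F\|^2-\|\mathcal MF\|^2\ge c_1\delta^2,\qquad c_1=\min_{j\sim k}\pi_j\hat w_{jj}\hat w_{jk}>0.$$

Along the spanning tree, $\|F_j-F_1\|\le(N-1)\delta$. Hence $\partial F_1\le2N\delta$, and (6) gives $\|F_j-F_1^K\|\le3N\kappa\delta$ for all $j$. Since $\Pi$ is an orthogonal projector, $\|F-\Pi F\|\le3N\kappa\delta$. So $\mathcal M$ has norm at most $e^{-c_0/\kappa^2}$ on $\ker\Pi$, with $c_0=c_1/(18N^2)$.

Finally, take $F_k=\mathbf 1_{k=i}f/\pi_i$. Induction on $t$, conditioning on the last step, gives $\pi_j(\mathcal M^tF)_j(x)=\mathbb E_i[f(G_tx)\mathbf 1_{i_t=j}]$. Thus $D_t^{ij}f=\pi_j(\mathcal M^t(F-\Pi F))_j$, and the bound follows. ∎

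Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$, restricted to the sphere, and let $\kappa_\ell$ be admissible for it. Let $e_p(t)$ be the supremum of $\max_iW_p(\mu_i(t),\nu)$ over initial cochains with $p$-th moments at most one.

**Lemma 12.** *There is $C$ such that, for all $\ell\ge1$ and all $t$,*
$$e_p(t)^p\le C\Delta,\qquad\Delta=\ell^{-1/2}+\ell^{m/2}e^{-c_0t/\kappa_\ell^2}.$$
*In particular, $e_p(t)\to0$. Moreover, $\mu_i(t)\to\nu$ weakly for every initial cochain.*

*Proof.* Let $\phi$ be 1-Lipschitz on $\mathbb R^m$ with $\phi(0)=0$. Bernstein polynomials on $[-1,1]^m$ give $f\in\mathcal P_\ell$ with $|f-\phi|\le C\ell^{-1/2}$ on the sphere. The reproducing kernel of $\mathcal P_\ell$ has constant diagonal by $O(m)$-invariance. Hence
$$\|u\|_\infty\le(\dim\mathcal P_\ell)^{1/2}\|u\|\le(\ell+1)^{m/2}\|u\|\qquad(u\in\mathcal P_\ell).$$
Apply this to $u=D_t^{ij}f$ and use Lemma 11. We get $|D_t^{ij}\phi|\le C\Delta$ on the sphere. Replacing $\phi$ by $\phi(r\,\cdot)/r$ gives $|D_t^{ij}\phi(x)|\le C\Delta\|x\|$ everywhere.

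Suppose first that the $\xi_j$ are deterministic, and put $r=\max_j\|\xi_j\|$. Then
$$\int\phi\,d(\mu_i(t)-\nu)=\sum_jD_t^{ij}\phi(\xi_j),$$
so Kantorovich duality gives $W_1(\mu_i(t),\nu)\le CNr\Delta$. Both measures live in the ball of radius $r$. Therefore $W_p^p\le(2r)^{p-1}W_1\le C'r^p\Delta$.

In general, $\mu_i(t)$ and $\nu$ are the averages of their deterministic versions over the law of $(\xi_j)_j$. Joint convexity of $W_p^p$ and $\mathbb E\max_j\|\xi_j\|^p\le N$ prove the bound. Letting $t\to\infty$ and then $\ell\to\infty$ gives $e_p(t)\to0$. Weak convergence without moments follows from the deterministic case by dominated convergence. ∎

**Theorem 3 (restated).** *Fixed points (a), smooth global sections (b), and cochains $(U_i\sharp\nu)_i$ with $K$-invariant $\nu$ (c) coincide.*

*Proof.* Eq. (3) gives (c)⇒(b), and substitution in (1) gives (b)⇒(a).

Assume (a). It suffices to show that each $\chi_i$ is supported on $H_i$. Indeed, $\mu_i(t)$ is constant in $t$, so by Lemma 12 it equals the $K$-invariant measure $\nu$ of (5).

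*A martingale.* The cochain $\psi_i=Q_i\sharp\chi_i$ is also fixed. Let $E_i\subseteq H_i^\perp$ be the linear span of its support. For each move $a:i\to j$, we have $\psi_i\ge w_aR_a\sharp\psi_j$, so $R_aE_j\subseteq E_i$. The reverse move gives $R_a^\top E_i\subseteq E_j$. For $y\in E_i$, put
$$f_i(y)=\int\min\{1,|\langle y,x\rangle|\}\,d\psi_i(x).$$
This function is continuous, nondecreasing along rays, and zero only at $0$. So there is $\delta>0$ with $f_i(y)\ge\delta$ whenever $y\in E_i$ and $\|y\|\ge1$. The fixed-point equation gives $f_i(y)=\sum_{a:i\to j}w_af_j(R_a^\top y)$.

Fix $y\in E_i$ and put $Y_t=T_t^\top y\in E_{i_t}$. For each $c>0$, the process $M_t=f_{i_t}(cY_t)$ is a bounded martingale under $\mathbb P_i$. In particular,
$$\delta\,\mathbb P_i(\|Y_t\|\ge1/c)\le f_i(cy).$$
The right side tends to $0$ with $c$, so the laws of $(i_t,Y_t)$ are tight.

*Limit points have bounded orbits.* Let $\gamma$ be a walk from $j$ to $k$, of length $s$ and probability $w_\gamma$. As $t\to\infty$,
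$$w_\gamma\,\mathbb E_i\Big[\mathbf 1_{i_t=j}\big(f_k(cT_\gamma^\top Y_t)-f_j(cY_t)\big)^2\Big]\le\mathbb E_i(M_{t+s}-M_t)^2\to0.$$
The integrand is a bounded continuous function of $(i_t,Y_t)$, and there are countably many walks. Hence every subsequential limit law is concentrated on pairs $(j,z)$, with $z\in E_j$, such that

$$f_k(cT_\gamma^\top z)=f_j(cz)\quad\text{for all $k$, all walks $\gamma$ from $j$ to $k$, and all rational }c>0. \tag{8}$$

For such a pair, choose $c$ with $f_j(cz)<\delta$. Then (8) gives $\|T_\gamma^\top z\|<1/c$ for all $\gamma$.

*Limit points vanish.* The closure of the set of pairs $(k,T_\gamma^\top z)$ is compact and invariant under transposed transport. Let $(k,v)$ be a point of it with $\|v\|$ minimal. For every walk from $k$, with transport $T$, minimality gives $\|T^\top v\|\ge\|v\|$. The sequence $(TT^\top)^nv$ is bounded, so the spectral theorem gives $\|T^\top v\|\le\|v\|$. Thus $v\in H_k\cap E_k=\{0\}$. By (8) and continuity, $f_j(z)=f_k(v)=0$, so $z=0$.

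It follows that $Y_t\to0$ in probability. Then $f_i(y)=\mathbb E_if_{i_t}(Y_t)\to0$, so $y=0$. Hence $E_i=\{0\}$, as required. ∎

**Lemma 13.** *We have $\Lambda<0$ if and only if $Z_t\to0$ in probability under every $\mathbb P_i$.*

*Proof.* By the subadditive ergodic theorem (Kingman, 1973), $t^{-1}\log Z_t\to\Lambda$ almost surely under $\mathbb P_\pi$, and hence under every $\mathbb P_i$. This proves the forward implication.

For the converse, put $\varepsilon=10^{-3}$. Choose $t_0\ge1$ such that $\mathbb P_i(Z_t>e^{-1})\le\varepsilon$ for all $i$ and all $t\ge t_0$. Let $t_k=8^kt_0$. We compare the positive and negative parts of $\log Z_{t_k}$.

*Positive part.* The quantity $\zeta_u(t)=\max_i\mathbb E_iZ_t^u$ is submultiplicative for every $u>0$. Since $Z_{t_0}$ is bounded, some $u_0>0$ has $\zeta_{u_0}(t_0)\le2$. Put $u_k=2^{-k}u_0$. If $\zeta_{u_k}(t_k)\le2$, then Cauchy–Schwarz on the event $\{Z_{t_k}>1\}$ gives $\zeta_{u_{k+1}}(t_k)\le1+\sqrt{2\varepsilon}$. Therefore
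$$\zeta_{u_{k+1}}(t_{k+1})\le(1+\sqrt{2\varepsilon})^8\le2.$$
By induction and the inequality $\log^+z\le z^u/u$, we get $\mathbb E_i\log^+Z_{t_k}\le2^{k+1}/u_0$.

*Negative part.* Let $b_k=\min_i\mathbb E_i\log^-Z_{t_k}\in[0,\infty]$, so that $b_0\ge1-\varepsilon$. Split a walk of length $t_{k+1}$ into eight blocks of length $t_k$, with off-core norms $Z^{(1)},\dots,Z^{(8)}$. Then
$$\log^-Z_{t_{k+1}}\ge\sum_{l=1}^8\log^-Z^{(l)}\prod_{l'\ne l}\mathbf 1\{Z^{(l')}\le1\}.$$
Indeed, the right side vanishes unless all eight norms are at most one, and in that case submultiplicativity applies. Conditioning on the blocks successively gives $b_{k+1}\ge8(1-\varepsilon)^7b_k\ge4b_k$.

Thus $\mathbb E_\pi\log Z_{t_k}\le2^{k+1}/u_0-4^k(1-\varepsilon)$, which is negative for large $k$. Hence $\Lambda<0$. ∎

**Theorem 4 (restated).** *Convergence to (5) holds (i) weakly if $\Lambda<0$, and (ii) in $W_p$, with $\mathrm{err}_p(t)\to0$, if $\rho_p<1$. Each condition is necessary already for standard Gaussians. (iii) Both hold if all $\|V_{ij}\|\le1$.*

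*Proof.* We use the following fact. If $X$ is a standard Gaussian vector and $A$ is a matrix, then $\|AX\|\ge\|A\|\,|\langle v,X\rangle|$ for a top right singular vector $v$, and $\langle v,X\rangle\sim N(0,1)$.

(i) If $\Lambda<0$, then $\|Q_iT_tX_{i_t}\|\le Z_t\max_j\|X_j\|\to0$ in probability. Since $x=U_iU_i^\top x+Q_ix$, Lemma 12 and Slutsky's theorem give $\chi_i(t)\to\chi_i^\star$. The limit is a global section by Thm. 3.

Conversely, suppose that the diffusion converges weakly from standard Gaussians. The update (2) is weakly continuous, so the limit is a fixed point. By Thm. 3, $Q_iT_tX_{i_t}\to0$ in probability. The Gaussian fact gives $Z_t\to0$ in probability, and Lemma 13 gives $\Lambda<0$.

(ii) For some $c>0$,

$$\max\{e_p(t),\,c\,\zeta_p(t)^{1/p}\}\le\mathrm{err}_p(t)\le e_p(t)+\zeta_p(t)^{1/p}. \tag{9}$$

The upper bound follows from the same orthogonal decomposition and $\mathbb E_i\|Q_iT_tX_{i_t}\|^p\le\zeta_p(t)$. For the lower bound, the maps $U_i^\top$ and $Q_i$ are 1-Lipschitz and send $\chi_i^\star$ to $\nu$ and $\delta_0$, respectively. The first map gives the term $e_p(t)$. The second gives the other term, by the Gaussian fact applied to standard Gaussians rescaled by a common factor.

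If $\rho_p<1$, then (9) and Lemma 12 give $\mathrm{err}_p(t)\to0$. Arbitrary finite moments are covered by rescaling. Conversely, a $W_p$ limit from standard Gaussians is a fixed point, so it is supported on the core. Then $\mathbb E_i\|Q_iT_tX_{i_t}\|^p\to0$. Hence $\zeta_p(t)\to0$ and $\rho_p<1$.

(iii) All moves are now contractions, so $\mathbb E_i\|T_t^\top y\|^2$ is nonincreasing in $t$. For a unit vector $y\in H_i^\perp$, it is eventually less than one, because some walk shortens $y$. By compactness, there are $s$ and $q<1$ with
$$\mathbb E_i\|T_s^\top y\|^2\le q\|y\|^2\qquad\text{for all $i$ and all }y\in H_i^\perp.$$
Iterating and summing over an orthonormal basis gives $\zeta_2(ks)\le dq^k$. Since $Z_t\le1$ is nonincreasing, it tends to zero in probability and in every $L^p$. So $\Lambda<0$ and $\rho_p<1$. ∎

**Theorem 6 (restated).** *For a constructive CAN, $K$ acts faithfully by signed permutations on at most $h$ letters.*

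*Proof.* Assume $m\ge1$. Let $u_{i,1}^\top,\dots,u_{i,d_i}^\top$ be the rows of $U_i$. For a line $L$ through the origin of $\mathbb R^m$, put
$$\omega_i(L)=\sum_{r:\,u_{i,r}\in L}\|u_{i,r}\|^2,\qquad\text{and let}\quad\Omega_i=\{v\ne0:\|v\|^2=\omega_i(\mathbb Rv)\}.$$
The set $\Omega_i$ consists of at most $d_i$ antipodal pairs. It spans $\mathbb R^m$ because $U_i$ has rank $m$.

Take an edge with fine endpoint $i$, and write $V=V_{ij}$ and $g=g_{ij}$. By constructivity, row $r$ of $U_ig=VU_j$ reads
$$g^\top u_{i,r}=V_{r,b(r)}\,u_{j,b(r)},$$
where row $r$ of $V$ vanishes outside column $b(r)$. The matrix $V^\top V$ is diagonal, and $V^\top VU_j=U_j$ by Lemma 2. So $\sum_rV_{rb}^2=1$ whenever $u_{j,b}\ne0$. It follows that
$$\omega_i(gL)=\sum_{b:\,u_{j,b}\in L}\ \sum_rV_{rb}^2\,\|u_{j,b}\|^2=\omega_j(L).$$

Thus $\Omega_i=g_{ij}\Omega_j$ on every edge. The tree edges show that all $\Omega_i$ equal one set $\Omega$, which has at most $h$ pairs. Every $g_{ij}$ preserves $\Omega$, and so does $K$. The action is faithful because $\Omega$ spans. ∎

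**Theorem 7 (restated).** *For finite $K$, $\mathrm{err}_p(t)^p$ is comparable to $\tau(t)+\zeta_p(t)$. Also, $\rho_2$ is the spectral radius of $\Phi$.*

*Proof.* By (9), the first claim reduces to comparing $e_p(t)^p$ with $\tau(t)$. Both vanish if $m=0$, so let $m\ge1$. The lifted walk from $(i,I)$ is $(i_t,G_t)$. By left invariance, these starting states attain $\tau(t)$.

Couple $(i_t,G_t)$ with a stationary sample $(j,g)$, independently of the $\xi_k$, so that they differ with probability at most $\tau(t)$. Since $g\xi_j\sim\nu$,
$$W_p(\mu_i(t),\nu)^p\le\tau(t)\,\mathbb E\big(2\max_k\|\xi_k\|\big)^p\le2^pN\tau(t).$$

For the lower bound, choose a unit vector $x$ fixed by no nonidentity element of $K$. This excludes only finitely many proper subspaces. Put $x_j=(j/N)x$ and $\chi_j(0)=\delta_{U_jx_j}$. The points $gx_j$, for $(j,g)\in[N]\times K$, are distinct. Let $\delta>0$ be their least mutual distance. The largest total variation distance between $\mu_i(t)$ and $\nu$ is then exactly $\tau(t)$. Hence $e_p(t)^p\ge\delta^p\tau(t)$. Taking $t$-th roots gives the stated rate.

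For the last claim, which does not use finiteness of $K$, take the norm $\max_i\|\Sigma_i\|$. Its unit ball is $\{-Q_i\preceq\Sigma_i\preceq Q_i\}$, and $\Phi$ preserves the semidefinite order. Therefore $\|\Phi^t\|=\max_i\|\Phi^t(Q)_i\|$. The matrix $\Phi^t(Q)_i=\mathbb E_i[Q_iT_tT_t^\top Q_i]$ is positive semidefinite, with trace between $\mathbb E_iZ_t^2$ and $d\,\mathbb E_iZ_t^2$. Gelfand's formula finishes the proof. ∎

**Corollary 8 (restated).** *On a tree with SEP and uniform weights, the $W_2$ rate lies in $[r,\sqrt r]$.*

*Proof.* Here $K=\{I\}$, so Thm. 7 applies. Put $\eta=(1-\lambda)/2$. The means evolve by $\mathbb M=I-\eta\mathbb D^{-1}\mathbb L$. Since $0\preceq\mathbb L\preceq2\mathbb D$, its eigenvalues other than $1$ lie in $[0,r]$, and $r$ is one of them.

Start from Dirac masses at an eigenvector $x$ for $r$. The means are $r^tx$, and their limit is zero. Since $W_2$ dominates the distance between means, the lower bound follows.

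On the core, $\mathbb M$ acts as $P\otimes I_m$, so $\theta\le r$. It remains to prove $\rho_2\le r$. The map $\Phi$ is self-adjoint for $\langle\Sigma,\Sigma'\rangle=\sum_i\deg(i)\operatorname{tr}(\Sigma_i\Sigma_i')$, and

$$\langle\Sigma,\Sigma-\Phi\Sigma\rangle=\eta\sum_{e_{ij}}\|\Sigma_i-V_{ij}\Sigma_jV_{ij}^\top\|_F^2. \tag{10}$$

The right side is at most $2\eta\langle\Sigma,\Sigma\rangle\le\langle\Sigma,\Sigma\rangle$, so $\Phi$ has nonnegative spectrum.

There are isometries $J_i:\mathbb R^{d_i}\to\mathbb R^d$ with $J_iV_{ij}=J_j$ on every edge. To build them, start at a root of the tree, restrict when passing to a coarse node, and extend when passing to a fine node. Put $A_i=\Sigma_iJ_i^\top$. Then
$$A_i-V_{ij}A_j=(\Sigma_i-V_{ij}\Sigma_jV_{ij}^\top)J_i^\top.$$
Each column of the stacked matrix $(A_i)_i$ lies in $\bigoplus_iH_i^\perp$. By (4), it is $\mathbb D$-orthogonal to $\ker\mathbb L$. Applying the Rayleigh bound column by column shows that (10) is at least $\eta\,\mathrm{gap}(\mathbb L)\langle\Sigma,\Sigma\rangle$. Hence $\rho_2\le r$. ∎

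**Theorem 9 (restated).** *Constructive CANs satisfy $(1-\theta)^{-1}\le C_P\exp((2+o(1))\sqrt{h\log h})$. The exponent is attained on four nodes, with first and second moments relaxing in time $O(h^4)$.*

*Proof.* We use two published results.

- Babai and Seress (1992): for any generating set, a permutation group of degree $h$ has undirected Cayley diameter at most $B_h=\exp((1+o(1))\sqrt{h\log h})$.
- Landau (1903): the largest order of a permutation of $h$ letters is $\exp((1+o(1))\sqrt{h\log h})$.

*Upper bound.* By Thm. 6, forgetting signs maps $K$ to a permutation group of degree at most $h$, with kernel $K_1\le\{\pm1\}^h$. Choose coset representatives of length at most $B_h$ in the generators $g_{ij}$. By Schreier's lemma, $K_1$ is generated by words of length at most $2B_h+1$. As $K_1$ is a vector space over $\mathbb F_2$, each of its elements is a product of at most $h$ of these words. So every element of $K$ has length at most
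$$\kappa=B_h+h(2B_h+1).$$
By (7), this $\kappa$ is admissible for the space of all functions on $K$. Apply Lemma 11 to indicator functions and evaluate at the identity. This gives $\tau(t)\le Ce^{-c_0t/\kappa^2}$ with $C$ independent of $t$. Hence $\theta\le e^{-c_0/\kappa^2}$ and $(1-\theta)^{-1}\le2\kappa^2/c_0$.

*Sharpness.* In Example 1, let $\sigma$ be a permutation matrix of maximal order $q$. Take $\alpha_e=\beta_{i,e}=\frac12$ and $\lambda_i=0$. The lifted walk is the lazy simple walk on a cycle of length $4q$. So $1-\theta=\sin^2(\pi/(4q))$, and $(1-\theta)^{-1}$ is comparable to $q^2$.

The entries of the first and second moments on the core also evolve as lazy simple walks on cycles. These cycles have length at most $4h^2$, because an orbit of $\sigma$ on indices or pairs of indices has at most $h^2$ elements. Their relaxation times are $O(h^4)$. All other first and second moments are halved at each step. ∎

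**Theorem 10 (restated).** *Let $K$ be infinite and $\rho_p<1$. If $S$ and $K^0$ have the same orbits, then $\mathrm{err}_p(t)\le Ce^{-ct^{1/3}}$. Otherwise, $\mathrm{err}_p(t)\ge ct^{-b}$.*

*Proof.* By the structure theory of compact Lie groups, $K^0$ is open and has finite index in $K$. The group $S$ is compact, connected, semisimple and normal in $K$.

(i) We use Theorem 6 of Varjú (2013). For a probability $\eta$ on a compact connected semisimple Lie group, let $\mathrm{gap}_r(\eta)$ be one minus the largest norm of $\int\varrho\,d\eta$. Here $\varrho$ ranges over the nontrivial irreducible unitary representations whose highest weight has norm at most $r$. The theorem provides $c>0$ and $r_0$, depending only on the group, such that
$$\mathrm{gap}_r(\eta)\ge c\,\mathrm{gap}_{r_0}(\eta)\log^{-2}r\qquad(r\ge3).$$

The group $\Gamma\cap K^0$ is dense in $K^0$. Taking commutators shows that $\Gamma\cap S$ is dense in $S$. By approximating Haar measure on $S$, we obtain a finitely supported probability $\eta$ on $\Gamma\cap S$ with $\mathrm{gap}_{r_0}(\eta)\ge\frac12$.

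Let $f\in\mathcal P_\ell$, and let $f^S$ be its average over $S$. The weights occurring in $\mathcal P_\ell$ are sums of at most $\ell$ weights of $\mathbb C^m$, so they have norm $O(\ell)$. Varjú's bound applied to $f-f^S$, followed by (7), gives
$$\frac{c\,\|f-f^S\|^2}{\log^2(\ell+2)}\le\frac12\int\|f\circ g-f\|^2\,d\eta(g)\le C(\partial f)^2.$$

By the orbit hypothesis, $f^S$ is $K^0$-invariant. Hence $f^K$ is the average of $f^S\circ g$ over finitely many representatives $g\in\Gamma$ of $K/K^0$. For each of them,
$$\|f^S\circ g-f^S\|\le2\|f-f^S\|+C\,\partial f.$$
So $\kappa_\ell=C\log(\ell+2)$ is admissible. In Lemma 12, take $\ell=\lceil\exp(\varepsilon t^{1/3})\rceil$ with $\varepsilon>0$ small enough. This gives $e_p(t)\le Ce^{-ct^{1/3}}$. Since $\zeta_p(t)$ decays exponentially, (9) proves (i).

(ii) Choose a unit vector $x$ such that $K^0x$ contains two distinct $S$-orbits. Take a smooth function equal to $0$ on one and $1$ on the other, and average it over $S$. The result $f$ is smooth, $S$-invariant, and nonconstant on $K^0x$.

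Start from $\chi_j(0)=\delta_{U_jx}$. Then $\mu_i(t)$ is the law of $G_tx$, and $\nu$ is the law of $gx$ for Haar-distributed $g$.

The value $f(gx)$ depends only on the image of $g$ in $K/S$. The image of $\Gamma$ there is finitely generated and has an abelian subgroup of finite index, so it has polynomial growth. Hence $f\sharp\mu_i(t)$ is supported on a set $A_t$ of at most $Ct^b$ points.

The smooth function $g\mapsto f(gx)$ is nonconstant on the connected manifold $K^0$, so it is a submersion near some point. Therefore $f\sharp\nu$ dominates a positive multiple of Lebesgue measure on some interval $\mathcal I$. At least half of $\mathcal I$ lies at distance at least $|\mathcal I|/(4|A_t|)$ from $A_t$. Consequently,
$$W_1(f\sharp\mu_i(t),f\sharp\nu)\ge\int\operatorname{dist}(y,A_t)\,d(f\sharp\nu)(y)\ge ct^{-b}.$$
Since $f$ is Lipschitz on the unit sphere and $W_p\ge W_1$, Eq. (9) proves (ii). ∎
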